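# Normal, Discrete, or Symmetric: The Closed Families of DAG Models and Their Tetrad Constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Causal relations among unmeasured variables must be inferred from their indicators. Spirtes (1996) does this in two steps. The first, purification, discards indicators until certain small sets of them fit one factor models. The second decides conditional independence among the latent variables by fitting a small model called *Test*.

Both steps need a family of distributions that meets two opposing demands. It must be large enough to contain the small models, which arise from the true one by marginalizing and reversing edges. It must also be small enough that those models can fail to fit. Spirtes treats the linear and the discrete families, and ends by asking whether there are others.

I call a family that meets the first demand *closed*. This paper determines, up to limits in total variation, all closed families of positive densities that contain an edge with a smooth regression coefficient. No finite parameterization is assumed. Every such family splits into independent components, and a component that is not normal is restricted by nothing but a group of symmetries. This has three consequences.

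1. One factor models obey rank constraints, such as vanishing tetrad differences, exactly when the group has finitely many orbits. Besides normal and discrete variables, this admits one further kind: variables on compact homogeneous spaces, such as angles, directions and rotations.
2. Both steps of Spirtes's method are correct for directions, with arbitrary symmetric mechanisms.
3. For real variables there is no further kind. Outside the normal and finite cases, no test of a one factor model has power greater than its size.

Later work on latent structure has derived constraints for particular families. These include linear models (Silva et al. 2006; Sullivant, Talaska and Draisma 2010), partly linear models (Spirtes 2013), discrete models (Chen et al. 2024), and nonlinear models under further assumptions (Ying et al. 2025; Li et al. 2026). Geiger and Heckerman (2002) study parametric families in which edges can be reversed, and know of none satisfying their assumptions except the normal and the multinomial. Faul, Ginsbourger and Spycher (2024) give many families that are stable under marginalizing and conditioning, without requiring that the conditionals can be recombined. Symmetric models on trees with finite state spaces are familiar in phylogenetics (Evans and Speed 1993; Draisma and Kuttler 2009). None of these works classifies the possible families.

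Section 2 gives the definitions and section 3 the classification. Sections 4 and 5 apply it to the two steps of the method. All proofs are in the Appendix.

## 2. Families of DAG Models

Let $\mu$ be a probability measure on $\mathbb R^r$ whose support $\mathcal X$ lies in no hyperplane. Every variable takes values in $\mathcal X$, and densities are taken with respect to powers of $\mu$. A variable with $r+1$ categories is coded by the vertices of a simplex.

A **kernel** with $n\ge0$ parents is a strictly positive conditional density $f(y\mid x_1,\dots,x_n)$. Kernels that agree almost everywhere are identified. A **family** $\mathcal F$ is a set of kernels, at least one of which has no parents. An **$\mathcal F$-model** is a directed acyclic graph (DAG) with a kernel from $\mathcal F$ at each vertex. An **$\mathcal F$-law** is the joint distribution of a list of distinct vertices of an $\mathcal F$-model.

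The family is **closed** if, for every $\mathcal F$-law of $(X_1,\dots,X_n,Y)$, the conditional density of $Y$ given $X_1,\dots,X_n$ is in $\mathcal F$. A **limit** of laws means a limit in total variation, unless it is called weak.

The following terms are from Spirtes (1996). A DAG $G$ contains measured variables, latent variables of interest, and possibly other unmeasured variables. Each measured variable is a child of a designated latent, of which it is an **indicator**.

- $G$ is **almost pure** if it entails that each indicator is independent of the other measured and latent variables, given its own latent.
- A **3×1 foursome** consists of three indicators of one latent and one indicator of another.
- For latents $A,B$ and a set $\mathbf Q$ of other latents, $\mathit{Test}(A,B,\mathbf Q)$ consists of a complete DAG on $\mathbf Q$, edges from each member of $\mathbf Q$ to $A$ and $B$, and edges from each of these latents to its indicators.

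A **one factor law** of $\mathcal F$ is the law of $(X_1,\dots,X_n)$ in an $\mathcal F$-model whose only edges are $L\to X_j$.

Closure gives the relationship between models that Spirtes asks for. Suppose $\mathcal F$ is closed and an $\mathcal F$-model is almost pure. Then every 3×1 foursome has a one factor law of $\mathcal F$. If also $A$ and $B$ are independent given $\mathbf Q$, then some $\mathcal F$-model on $\mathit{Test}(A,B,\mathbf Q)$ reproduces the law of the indicators. In each case the true conditional densities serve as the kernels.

The linear normal family and the discrete family are closed. Spirtes also allows linear models with non-normal errors, but uses only their correlation matrices, which are those of normal models.

## 3. Classification of the Closed Families

### 3.1 The Assumption

A **weak edge** is a set of one-parent kernels $f_\theta\in\mathcal F$, $|\theta|<1$, with $f_0(y\mid x)=q(y)$, such that for almost every $x$

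$$\int\Big(\sqrt{f_\theta(y\mid x)}-\sqrt{q(y)}-\tfrac{\theta}{2}\big[\zeta(y)+\langle x,\xi(y)\rangle\big]\sqrt{q(y)}\Big)^2d\mu(y)=o(\theta^2).$$

Here $\zeta$ is real valued, $\xi$ takes values in $\mathbb R^r$, both are square integrable under $q$, and the covariance matrix of $\xi$ is nonsingular. This is differentiability in quadratic mean at $\theta=0$, with a score that is affine in the parent.

Examples are logistic regression, Poisson regression, and $Y=\theta X+\varepsilon$ for any positive error density with finite Fisher information. Any score of finite rank that distinguishes the parent's values takes this form after the values are recoded. Only one weak edge is required. The other kernels need no smoothness and no moments.

After an affine change of coordinates, $\xi$ has identity covariance and is uncorrelated with $\zeta$. These coordinates are used throughout.

### 3.2 The Result

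For a subspace $S$ of $\mathbb R^r$, the **$S$-part** of $(X_1,\dots,X_n)$ is the list of orthogonal projections of the $X_j$ on $S$. A group acts on a list by acting on all of its entries at once.

**Theorem 1:** Let $\mathcal F$ be a closed family with a weak edge. Then there are

- an orthogonal decomposition $\mathbb R^r=E_0\oplus E_1\oplus\dots\oplus E_b$,
- an algebra $\mathcal A$ of linear maps of $E_0$, containing the identity and closed under transposition, and an $\mathcal A$-invariant subspace $U\subseteq E_0$, and
- a compact group $K$ of orthogonal maps of $E=E_1\oplus\dots\oplus E_b$ that permutes $E_1,\dots,E_b$,

with the following property. For every $n$, a law on $\mathcal X^n$ with a density is a limit of $\mathcal F$-laws if and only if

1. its parts in $E_0,E_1,\dots,E_b$ are mutually independent;
2. its $E_0$-part is jointly normal, with every mean in $U$ and every covariance block in $\mathcal A$; and
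3. its $E$-part is invariant under $K$.

Either $E_0$ or $E$ may be zero. The strength of the theorem is in the "if". For example, a closed family that contains Poisson regression approximates every joint distribution of counts, because the nonnegative integers carry no nondegenerate normal law and have no reflection symmetry.

### 3.3 Outline of the Proof

Many weak indicators of a variable act like one observation of it with normal error. Closure lets us reverse those edges and attach the reversed kernel to indicators of *other* variables. The resulting unit accepts any linear combination of variables as input. Its mean response is affine only if the law used to build it is normal.

Derivatives of the response give multilinear operations, as in the approximation theorem for neural networks of Leshno et al. (1993). The decomposition comes from the center of these operations, in the sense of Harrison (1975). The main step shows that on each non-normal component they generate the product $\langle u,v\rangle w$. With that product one can construct any law that respects the symmetries. This last step parallels Schrijver's (2008) correspondence between tensor algebras and groups, although his theorem is not used.

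## 4. Purification

### 4.1 Rank Constraints

Say that $\mathcal F$ **has rank constraints** if there is a number $d$ such that, in every limit of one factor laws that has finite variances, the covariance matrix between any two disjoint sets of indicators has rank at most $d$. Vanishing tetrad differences are the case $r=d=1$. Limits are included because a test cannot separate a law from laws that converge to it.

**Theorem 2:** A closed family with a weak edge has rank constraints if and only if $K$ has finitely many orbits on the projection of $\mathcal X$ to $E$.

The normal case is $E=0$. The discrete case is that of finitely many finite orbits. Every other orbit is a compact homogeneous manifold of positive dimension.

### 4.2 A Third Family

Let $\mathcal X$ be the unit sphere in $\mathbb R^r$, $r\ge2$, and let $\mu$ be uniform. The **directional family** $\mathcal S$ consists of all continuous kernels that are unchanged when the same orthogonal map is applied to the child and to all its parents. It is closed and infinite dimensional, and it allows nonlinear effects and interactions among parents. The von Mises–Fisher kernels, proportional to $\exp(\theta\langle x,y\rangle)$, form a weak edge.

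Put $\sigma_{ij}=\mathbb E\langle X_i,X_j\rangle$. A **tetrad difference** is an expression $\sigma_{12}\sigma_{34}-\sigma_{13}\sigma_{24}$ in four distinct variables.

**Theorem 3:** Let $G$ be a DAG.

1. If $G$ is almost pure, then in every $\mathcal S$-model on $G$ all tetrad differences of all 3×1 foursomes vanish.
2. If a tetrad difference of correlations is nonzero in some linear model on $G$, then the corresponding difference is nonzero on a dense open set of $\mathcal S$-models on $G$, in the uniform topology on kernels.

So the directional tetrads generically detect every impurity that the linear tetrads detect.

## 5. Conditional Independence Among the Latent Variables

By the Funk–Hecke theorem, a one-parent kernel in $\mathcal S$ satisfies $\mathbb E[h(X)\mid L]=\lambda(\ell)h(L)$ for every spherical harmonic $h$ of degree $\ell$, with $\lambda(\ell)$ real. Call an indicator **nondegenerate** if its conditional density given its latent has $\lambda(\ell)\neq0$ for all $\ell$. Von Mises–Fisher indicators with $\theta\ne0$ are nondegenerate.

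**Theorem 4:** Suppose an $\mathcal S$-model is almost pure, and each latent in $\{A,B\}\cup\mathbf Q$ has three nondegenerate indicators. Then $A$ and $B$ are independent given $\mathbf Q$ if and only if some $\mathcal S$-model on $\mathit{Test}(A,B,\mathbf Q)$ reproduces the law of the indicators of these latents.

For real variables, in contrast, both steps fail outside the two known cases.

**Theorem 5:** Let $\mathcal F$ be a closed family with a weak edge. Suppose $r=1$, $\mathcal X$ is infinite, and some $\mathcal F$-law is not normal. Then every $\mathcal F$-law is a limit of one factor laws of $\mathcal F$. If $\mathbf Q$ is not empty, it is also a limit of indicator laws of $\mathcal F$-models on $\mathit{Test}(A,B,\mathbf Q)$, however its variables are assigned to the latents. Consequently, at any sample size, no test of either model has power greater than its size against any $\mathcal F$-law.

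## 6. Conclusion

In a closed family with a weak edge, the rank constraints that reveal a latent variable come from normality, from finiteness, or from symmetry. The third source gives nonparametric families, and for directions Spirtes's method works with little change.

The results do not say that a family which is not closed has no testable constraints. They say which restrictions survive when it is enlarged to contain its own marginal and reversed models. I have not classified families whose densities have zeros, or families whose only smooth edges have scores of infinite rank. The finite sample behavior of the directional tests also remains to be studied.

## Appendix

Throughout, $\mathcal F$ is closed and has a weak edge, and $\pi$ is the law given by one of its parentless kernels. The letter $Z$ denotes a standard normal vector of the appropriate dimension, independent of everything introduced before it.

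I use local asymptotic normality (van der Vaart 1998, Theorem 7.2). If densities $p_\theta$ are differentiable in quadratic mean at $0$ with score $s$, then $\mathbb Es=0$ under $p_0$. Moreover, for independent draws $C_1,\dots,C_m$ from $p_0$ and fixed $h$,

$$\log\prod_{c\le m}\frac{p_{h/\sqrt m}}{p_0}(C_c)=\frac h{\sqrt m}\sum_{c\le m}s(C_c)-\frac{h^2}2\,\mathbb Es^2+o_P(1).$$

In particular $\zeta$ and $\xi$ have mean zero under $q$.

A finite list of random vectors in $\mathbb R^r$ is **realizable** if its law is a weak limit of laws of lists of real linear combinations of the vertices of $\mathcal F$-models. Realizability is preserved by taking sublists, linear combinations and weak limits, and by joining independent lists.

Let $P$ be an $\mathcal F$-law of $n$ variables and let $t>0$. For $y\in(\mathbb R^r)^n$, let $P_{t,y}$ be the probability measure proportional to $e^{-t|l-y|^2/2}P(dl)$. A **posterior step** from $w\in(\mathbb R^r)^n$ sets $Y=w+Z/\sqrt t$ and then draws two lists $L,L'$ independently from $P_{t,Y}$. The law of $(L,L')$ is continuous in $w$ in total variation, because the law of $Y$ is.

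**Lemma 1:** If $(V,W)$ is realizable and $(L,L')$ is obtained by a posterior step from $W$, then $(V,W,L,L')$ is realizable, and the law of $L$ is a limit of $\mathcal F$-laws.

Proof. Suppose first that $V$ and $W$ are linear combinations of variables $X_1,\dots,X_k$ that have an $\mathcal F$-law, with $W_i=\sum_ja_{ij}X_j$. For large $m$, construct two $\mathcal F$-models containing variables $C_{ijc}$, where $i\le n$, $j\le k$ and $c\le m$.

In the first, $L$ has law $P$, and $C_{ijc}$ is a child of $L_i$ through the weak edge with $\theta=\sqrt{t/(km)}$. By closure, the conditional density of $L$ given all the $C_{ijc}$ is a product of kernels in $\mathcal F$.

In the second, $C_{ijc}$ is a child of $X_j$ through the weak edge with $\theta=a_{ij}\sqrt{kt/m}$. Two lists $L,L'$ are attached to the $C_{ijc}$, each by the conditional density just obtained.

Take as reference measure the law under which the $C_{ijc}$ are independent with density $q$. Let $\alpha_m(l)$ be the likelihood ratio of the $C_{ijc}$ given $L=l$ in the first model, and let $\beta_m(x)$ be their likelihood ratio given $X=x$ in the second. Put $\bar\alpha_m=\alpha_m/\int\alpha_m\,dP$. In the second model, the density of $(L,L')$ given $X=x$, relative to $P\otimes P$, is

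$$\mathbb E\big[\beta_m(x)\,\bar\alpha_m(l)\,\bar\alpha_m(l')\big],\tag{1}$$

where the expectation is under the reference measure.

The sums $m^{-1/2}\sum_c\xi(C_{ijc})$ and $m^{-1/2}\sum_c\zeta(C_{ijc})$ converge jointly in law to independent normal variables $Z_{ij}$ and $Z'_{ij}$. The $Z_{ij}$ are standard, and the $Z'_{ij}$ have variance $\tau=\mathbb E\zeta^2$. By Skorokhod's theorem, the arrays for different $m$ can be placed on one probability space so that this convergence is almost sure. Then, for fixed $h$ and almost every $x\in\mathcal X$,

$$\prod_{c\le m}\frac{f_{h/\sqrt m}(C_{ijc}\mid x)}{q(C_{ijc})}\longrightarrow \exp\Big(h\langle Z_{ij},x\rangle-\tfrac{h^2}2|x|^2\Big)\exp\Big(hZ'_{ij}-\tfrac{h^2}2\tau\Big)$$

in probability. Multiplying over $i,j$ gives positive limits $\alpha(l)$ and $\beta(x)$. All these ratios and limits have expectation one, so by Scheffé's lemma the convergence also holds in mean.

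Dominated convergence now gives $\mathbb E\int|\alpha_m-\alpha|\,dP\to0$. Hence $\delta_m=\int|\bar\alpha_m-\bar\alpha|\,dP$ tends to zero in probability. Also $\delta_m\le2$. The $L^1(P\otimes P)$ distance between (1) and $\mathbb E[\beta(x)\bar\alpha(l)\bar\alpha(l')]$ is at most

$$\mathbb E|\beta_m(x)-\beta(x)|+2\,\mathbb E[\beta(x)\delta_m],$$

which tends to zero.

Put $Y_i=(kt)^{-1/2}\sum_jZ_{ij}$. Then $\bar\alpha\,dP=dP_{t,Y}$. Weighting by $\beta(x)$ shifts the mean of $Z_{ij}$ to $\sqrt{kt}\,a_{ij}x_j$. It therefore makes $Y$ normal, with means $\sum_ja_{ij}x_j$ and covariance $I/t$. So the law of $(X,L,L')$ converges in total variation to the law given by the posterior step.

A general realizable $(V,W)$ is a weak limit of lists of the kind just treated. Since the step is continuous in $w$ in total variation, the corresponding laws of $(V,W,L,L')$ converge weakly, and those of $L$ converge in total variation. Q.E.D.

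Call a Borel map $F:(\mathbb R^r)^k\to\mathbb R^r$, $k\geq0$, **computable** if $(V,W,F(W))$ is realizable whenever $(V,W)$ is. The computable maps include the coordinate maps $w\mapsto w_j$. They are closed under linear combination, composition and pointwise limits.

They are also closed under averaging. If $F$ is computable, $V'$ is realizable, and $\mathbb E|F(w,V')|<\infty$ for all $w$, then $w\mapsto\mathbb EF(w,V')$ is computable. To see this, adjoin independent copies of $V'$ and apply the law of large numbers.

For an $\mathcal F$-law $P$, define

$$\psi_P(y)=\log\int e^{\langle y,l\rangle-|l|^2/2}P(dl),\qquad \Psi_P(w)=\mathbb E\,\psi_P(w+Z).$$

The gradient and Hessian of $\psi_P$ are the mean and covariance of $P_{1,y}$. The Hessian is positive definite, because $\mathcal X^n$ lies in no hyperplane. If $\rho$ is chosen with $P(|l|\le\rho)\ge1/2$, then

$$\int e^{|l-y|^2/2}P_{1,y}(dl)=\Big(\int e^{-|l-y|^2/2}P(dl)\Big)^{-1}\le2e^{(|y|+\rho)^2/2}.$$

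By Jensen's inequality the second moments of $P_{1,y}$ are $O(1+|y|^2)$. Thus $\psi_P$ and its first two derivatives have polynomial growth. It follows that $\Psi_P$ is entire, and that $\nabla\Psi_P(w)$ is the mean of $L$ in a posterior step from $w$ with $t=1$.

Let $\mathcal T$ be the set of all derivatives $\partial_{w_{i_1}}\cdots\partial_{w_{i_d}}\Psi_P(0)$, over all $\mathcal F$-laws $P$, all $d\ge1$, and all indices. Each is a $d$-linear form on $\mathbb R^r$. Call its argument places **legs**.

A **connected contraction** is formed from finitely many members of $\mathcal T$ by contracting pairs of legs with the inner product, so that the graph of contractions is connected. For $d\ge1$, let $\mathcal D_d$ be the linear span of the connected contractions with $d$ free legs, taken in any order. Once a leg is chosen as the output, a member of $\mathcal D_d$ is a map $(\mathbb R^r)^{d-1}\to\mathbb R^r$.

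**Lemma 2:** Standard normal vectors are realizable. Every member of $\mathcal D_d$ is computable, for each choice of output leg. The identity is in $\mathcal D_2$.

Proof. Repeating the posterior step and applying the law of large numbers shows that each map $\partial_{w_i}\Psi_P$ is computable. Derivatives are pointwise limits of difference quotients, so each member of $\mathcal T$ is computable, for each choice of output leg.

Take a posterior step for $\pi$ from $0$, with $t=1$. Then $L-L'$ has mean zero and covariance $2H$, where

$$H=\mathbb E\,\nabla^2\psi_\pi(Z)=\nabla^2\Psi_\pi(0)\in\mathcal T.$$

Since $H$ is positive definite, both $I$ and $(2H)^{-1/2}$ are polynomials in $H$ without constant term. Hence $I\in\mathcal D_2$, and $(2H)^{-1/2}(L-L')$ is realizable. By the central limit theorem, so is $Z$.

Given a connected contraction, choose a spanning tree rooted at the tensor that carries the output leg. For each contraction outside the tree, insert a new standard normal vector into both of its legs. What remains is a composition of computable maps. Averaging over the inserted vectors restores the contractions. Q.E.D.

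Let $E_0$ be the space of vectors $v$ such that $D(v,\cdot,\dots,\cdot)=0$ for all $D\in\mathcal D_d$ and all $d\ge3$. Let $E=E_0^\perp$.

**Lemma 3:** There is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_b$, with projections $p_i$, such that:

1. every member of $\mathcal D_d$, $d\ge2$, vanishes when two of its arguments lie in different spaces among $E_0,\dots,E_b$;
2. the map $(u,v,w)\mapsto\sum_{i=1}^b\langle p_iu,p_iv\rangle\,p_iw$ is computable.

Proof. The space $\mathcal D_2$ is an algebra of matrices closed under transposition. Contracting one of its members with one leg of a member of $\mathcal D_d$ gives another member of $\mathcal D_d$. So $\mathcal D_2$ preserves $E_0$, and therefore also $E$.

Let $\mathcal M$ be the span of the **slices** $D(\cdot,\cdot,v_3,\dots,v_d)$, where $D\in\mathcal D_d$, $d\ge3$, and the $v_j$ are arbitrary. It is an algebra of linear maps of $E$, closed under transposition. By the definition of $E_0$, its members have no common null vector in $E$ other than zero. So some sum $\sum S_j^TS_j$ of its members is positive definite on $E$, and a polynomial in this sum without constant term is the identity of $E$. Since $\mathcal D_2\mathcal M\subseteq\mathcal M$, the algebra $\mathcal M$ contains the restrictions to $E$ of all members of $\mathcal D_2$.

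Let $B$ be a linear map of $E$ that commutes with $\mathcal M$. Then $B^T$ does too. For $D\in\mathcal D_d$ with $d\ge3$, either map can be moved from one leg to another at the cost of a transposition. Thus, for $u,v,w\in E$,

$$D(Bu,v,w,\dots)=D(u,B^Tv,w,\dots)=D(u,v,Bw,\dots)=D(B^Tu,v,w,\dots).$$

So $(B-B^T)u\in E_0\cap E$, and $B$ is symmetric.

An algebra of symmetric matrices is commutative. The commutant of $\mathcal M$ is therefore spanned by mutually orthogonal projections $p_1,\dots,p_b$ that sum to the identity of $E$. Let $E_i$ be their ranges. The double commutant theorem says that a real matrix algebra containing the identity and closed under transposition equals the commutant of its commutant. Hence $\mathcal M$ consists of *all* linear maps of $E$ that preserve each $E_i$. This proves the first claim.

Choose $D_1,\dots,D_s$, each with at least three legs, whose slices span $\mathcal M$. Regard $D_j$ as a linear map from the tensor product of all but its first two legs into the space of $r\times r$ matrices. Then $J=\sum_jD_jD_j^T$ is a positive semidefinite operator on matrices, with range $\mathcal M$.

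Each product $D_jD_j^T$ contracts at least one pair of legs. So $J$ and all its positive powers are in $\mathcal D_4$. The orthogonal projection on $\mathcal M$ is a polynomial in $J$ without constant term, so it is in $\mathcal D_4$ too. This projection is $S\mapsto\sum_ip_iSp_i$. Apply it to $S=wu^T$, and apply the resulting matrix to $v$. The second claim follows from Lemma 2. Q.E.D.

The remaining objects in Theorem 1 can now be defined. Let $\mathcal A$ be the restriction of $\mathcal D_2$ to $E_0$, and let $U$ be the projection of $\mathcal D_1$ on $E_0$. Let $K$ be the group of orthogonal maps of $E$ that fix the restriction to $E$ of every member of $\mathcal T$. It is compact. It normalizes $\mathcal M$, so it permutes $E_1,\dots,E_b$.

Call $E_1,\dots,E_b$ the **blocks**. An **isomorphism** from $E_i$ to $E_j$ is a linear isometry onto $E_j$ that carries $T|_{E_i}$ to $T|_{E_j}$ for every $T\in\mathcal T$. By Lemma 3, every isomorphism extends to a member of $K$: use its inverse on $E_j$ if $j\neq i$, and the identity on the other blocks.

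**Lemma 4:** Every limit of $\mathcal F$-laws satisfies conditions 1–3 of Theorem 1.

Proof. The conditions are preserved by limits, so consider an $\mathcal F$-law $P$ of $n$ variables. The function $\Psi_P$ equals its Taylor series. By Lemma 3, its mixed second derivatives between different spaces $E_i^n$ vanish identically. Its third derivatives along $E_0^n$ vanish by the definition of $E_0$. It is invariant under $K$ by the definition of $K$.

Convolution with the standard normal density is injective on tempered distributions, and commutes with derivatives and orthogonal maps. So $\psi_P$ has the same three properties.

Now $e^{\psi_P}$ is the Laplace transform of $e^{-|l|^2/2}P(dl)$. This measure is therefore $K$-invariant and is a product over the spaces $E_i^n$. Its factor on $E_0^n$ is a multiple of a nondegenerate normal law. Multiplying by $e^{|l|^2/2}$ gives conditions 1 and 3. It also shows that the $E_0$-part of $P$ has a density that is the exponential of a quadratic, so that part is normal.

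Let that part have mean $a$ and covariance $\Sigma$. On $E_0^n$, the Hessian of $\Psi_P$ at $0$ is $(I+\Sigma^{-1})^{-1}$, and its gradient is $(I+\Sigma)^{-1}a$. The first has its blocks in $\mathcal A$, and the second is in $U^n$. The matrices with blocks in $\mathcal A$ form an algebra that contains the inverses of its invertible members and preserves $U^n$. Condition 2 follows. Q.E.D.

**Lemma 5:** Every law $R$ that satisfies conditions 1–3 of Theorem 1 is realizable.

Proof. A **block scalar** is a list $s=(s_1,\dots,s_b)$ of real Borel functions of a list of inputs $v$, such that $s_i$ depends only on the $E_i$-part of $v$, and the map

$$(v,w)\mapsto\sum_is_i(v)\,p_iw$$

is computable. Block scalars are closed under linear combinations, products and pointwise limits.

By Lemma 3, the inner product of two inputs, taken within each block, is a block scalar. By Lemmas 2 and 3, so is the value of any $T\in\mathcal T$ on a list of inputs, taken within each block. Averaging $|p_iZ|^2$ shows that $\dim E_i$ is a block scalar. The constant $1$ is a polynomial in this scalar without constant term. In particular, the projections on $E$ and $E_0$ are computable.

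The smallest class of real functions that contains the polynomials and is closed under pointwise limits is the class of Borel functions. Hence applying one Borel function, within each block, to finitely many block scalars gives a block scalar.

Fix a block, say $E_1$, with an orthonormal basis $e_1,\dots,e_d$. A list $v=(v_1,\dots,v_d)$ in $E_i$ is the image of this basis under an isomorphism if and only if $\dim E_i=d$, the list is orthonormal, and

$$T(v_{a_1},\dots,v_{a_k})=T(e_{a_1},\dots,e_{a_k})$$

for all $T\in\mathcal T$ and all indices. By Hilbert's basis theorem, finitely many of these last equations suffice, for all blocks at once. Let $\Delta_i(v)$ be the sum of squared errors in those equations, in the orthonormality equations, and in the equation $\dim E_i=d$. Then $\Delta$ is a block scalar. Each $\Delta_i$ is continuous and tends to infinity with $|v|$.

Draw an infinite sequence of independent lists of $d$ standard normal vectors. In each block, keep the part of the first list for which $\Delta_i<\epsilon$, or keep zero if there is none. The result is realizable, because the indicator that a given list is the first is a block scalar.

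For small $\epsilon$ the result is zero in every block not isomorphic to $E_1$, since $\Delta_i$ has a positive minimum there. In the other blocks it lies almost surely in the bounded nonempty open set $\{\Delta_i<\epsilon\}$. Let $\epsilon\to0$ along a weakly convergent subsequence. This gives a realizable list $(V_1,\dots,V_d)$ with $p_iV_a=\phi_i(e_a)$, where $\phi_i$ is a random isomorphism from $E_1$ to $E_i$ if one exists, and is zero otherwise.

Write $R_i$ for the law of the $E_i$-part of $R$, and let $n$ be the number of variables. Choose Borel functions $\gamma_{ja}$ such that, when $\chi$ is chi-squared with $d$ degrees of freedom, the list $\big(\sum_a\gamma_{ja}(\chi)e_a\big)_{j\le n}$ has law $R_1$. Then the list

$$W_j=\sum_{i=1}^b\sum_{a=1}^d\gamma_{ja}\big(|p_iZ|^2\big)\,p_iV_a,\qquad j\le n,$$

is realizable. Given the $\phi_i$, its parts in the blocks isomorphic to $E_1$ are independent, with laws $\phi_i(R_1)$. Each isomorphism extends to a member of $K$, so condition 3 gives $\phi_i(R_1)=R_i$. Its other parts are zero.

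Carry out this construction independently for each isomorphism class of blocks, and add the results. This realizes the $E$-part of $R$.

Finally, let $R_0$ have mean $a$ and covariance $\Sigma$. The entries of $a$ are computable constants. The matrix $\Sigma^{1/2}$ is a polynomial in $\Sigma$, so its blocks are in $\mathcal A$. Apply it to the $E_0$-parts of new standard normal vectors, add $a$, and add the result to the list already constructed. Q.E.D.

**Proof of Theorem 1.** Necessity is Lemma 4. For sufficiency, let $R$ have a density and satisfy conditions 1–3. It then has a density $\varphi$ with respect to the $\mathcal F$-law $P=\pi^n$. Take a posterior step for $P$, with precision $t$, from a list $W$ with law $R$. By Lemmas 5 and 1, the resulting law $R^t$ of $L$ is a limit of $\mathcal F$-laws. It remains to show that $R^t\to R$ as $t\to\infty$.

If $W$ has law $P$ instead, then $W$ and $L$ are independent and identically distributed given $Y$. This has two consequences. First, $R^t$ has density $S_t\varphi$ with respect to $P$, where $S_t\varphi(w)=\mathbb E[\varphi(L)\mid W=w]$, and $S_t$ is a contraction of $L^1(P)$. Second, $W-Y$ and $L-Y$ are both distributed as $Z/\sqrt t$, so $W-L\to0$ in probability. Thus $S_t\varphi\to\varphi$ in $L^1(P)$ for bounded uniformly continuous $\varphi$, and by approximation for every integrable $\varphi$. Q.E.D.

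**Lemma 6:** If a limit $R$ of $\mathcal F$-laws factors according to a DAG $G$, then it is a limit of joint laws of $\mathcal F$-models on $G$.

Proof. Let $P_m\to R$ be $\mathcal F$-laws. Give each vertex of $G$ its conditional density under $P_m$ given its parents. By closure this is an $\mathcal F$-model. Replace the kernels of $R$ by these kernels one at a time, from the last vertex to the first. Each replacement changes the joint law by at most $2\|P_m-R\|_1$ in $L^1$. Q.E.D.

**Proof of Theorem 2.** Suppose there are $o<\infty$ orbits, and consider a one factor $\mathcal F$-model. By Theorem 1 its $E_0$-part and $E$-part are independent, and each is a one factor model. The first is normal, and contributes at most $r$ to the rank.

In the second, all variables are bounded. The conditional mean of each indicator given the latent is a $K$-equivariant map; averaging over $K$ gives a version that is equivariant everywhere. Such a map is determined by its value at one point of each orbit. These maps therefore form a space of dimension at most $or$, and their coordinate functions span a space of dimension at most $or^2$. Covariances between distinct indicators are covariances of their conditional means. So the total rank is at most $r+or^2$. The bound passes to limits, because covariances of normal laws and of uniformly bounded laws converge when the laws do.

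Conversely, suppose there are infinitely many orbits. Let $\pi_i$ be the $E_i$-part of $\pi$, and let $K_i$ be the group of isomorphisms from $E_i$ to itself. The projection of $\mathcal X$ to $E$ is the product of the supports of the $\pi_i$, and $K$ contains the product of the $K_i$. So some $K_i$, say $K_1$, has infinitely many orbits on the support of $\pi_1$.

Given $d$, choose $d$ of these orbits, with disjoint bounded invariant neighborhoods $B_1,\dots,B_d$. Let $\nu$ be $\pi_1$ conditioned on their union, with mean $c$ and covariance $C$. The vector $c$ is fixed by $K_1$. Let $L$ have law $\nu$. For each $j\le d$, give it two indicators $X_j,X_j'$, each with conditional density

$$1+\epsilon\,1_{B_j}(l)\,\langle l-c,\,x-c\rangle$$

with respect to $\nu$, where $\epsilon>0$ is small. The joint law is $K_1$-invariant.

The conditional mean of $X_j$ and of $X_j'$ is $c+\epsilon F_j(L)$, where $F_j(l)=1_{B_j}(l)\,C(l-c)$. Almost surely $L-c$ is in the range of $C$, so $F_j$ is nonzero whenever $c\notin B_j$. The $F_j$ have disjoint supports, and at least $d-1$ of them are nonzero. Hence the covariance matrix between $(X_j)$ and $(X_j')$ has rank at least $d-2$.

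Put independent isomorphic copies of this model in the blocks isomorphic to $E_1$. In each remaining block, let all variables be independent with law $\pi_i$ conditioned on a large ball about the origin, of the same radius in every block. In $E_0$, let them be independent with law $\pi_0$. The result is a one factor model that has a density and finite variances, and satisfies conditions 1–3. By Theorem 1 and Lemma 6, its indicator law is a limit of one factor laws of $\mathcal F$. Since $d$ is arbitrary, $\mathcal F$ does not have rank constraints. Q.E.D.

**Proof of Theorem 3.** In an almost pure model, the members of a 3×1 foursome are independent given the latent $L$ of the first three. By symmetry, $\mathbb E[X_j\mid L]=a_jL$ for constants $a_j$. So $\sigma_{ij}=a_ia_j$ for $i\ne j$, and the tetrad differences vanish.

For the second claim, standardize the linear model and order the vertices so that parents come first. Its correlations satisfy

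$$\sigma_{vv}=1,\qquad\sigma_{vw}=\sum_{u\to v}b_{uv}\sigma_{uw}\quad\text{for }w\text{ before }v.\tag{2}$$

So the given tetrad difference is a polynomial in the coefficients $b_{uv}$. By hypothesis it is not the zero polynomial, so it is nonzero for some arbitrarily small coefficients. For these coefficients, give vertex $v$ the kernel

$$1+r\sum_{u\to v}b_{uv}\langle x_u,y\rangle.$$

This kernel is in $\mathcal S$ and has mean $\sum_ub_{uv}x_u$. The directional correlations therefore also satisfy (2), and their tetrad difference is nonzero.

Join the kernels of any other $\mathcal S$-model on $G$ to these kernels by a line segment. Along the segment the tetrad difference is a nonzero polynomial, so it has finitely many zeros. This proves density. Openness follows from continuity. Q.E.D.

**Proof of Theorem 4.** "Only if" follows from closure, as in section 2. The converse adapts the argument of Kotlarski (1967).

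Fix a latent and three of its nondegenerate indicators $X_1,X_2,X_3$. Let $\lambda_j$ and $\lambda'_j$ be their eigenvalues in the true model and in the fitted model. The latent is uniformly distributed in both. For a real harmonic $h$ of degree $\ell$ and norm one,

$$\mathbb E[h(X_i)h(X_j)]=\lambda_i(\ell)\lambda_j(\ell)=\lambda_i'(\ell)\lambda_j'(\ell),\qquad i\neq j.$$

These three equations give $\lambda'_j(\ell)=s(\ell)\lambda_j(\ell)$, with a sign $s(\ell)$ that does not depend on $j$.

Let $z(x)=x_1+\mathrm ix_2$, where $x_1,x_2$ are the first two coordinates of $x$. Its powers are harmonic, and

$$\mathbb E\big[z(X_1)^\ell\,z(X_2)\,\bar z(X_3)^{\ell+1}\big]=\lambda_1(\ell)\lambda_2(1)\lambda_3(\ell+1)\int|z|^{2\ell+2}d\mu\ne0.$$

Comparing the two models gives $s(\ell+1)=s(\ell)s(1)$, so $s(\ell)=s(1)^\ell$. In the fitted model, replace the latent by its negative if $s(1)=-1$. This makes the eigenvalues agree and changes no conditional independence relation. Do the same for every latent.

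Now choose one of these indicators $X_L$ and a harmonic $h_L$ for each latent $L$. Then $\mathbb E\prod_Lh_L(X_L)$ is the same nonzero multiple of $\mathbb E\prod_Lh_L(L)$ in both models. Products of harmonics span a dense space of continuous functions, so the two joint laws of the latents agree. In the fitted model $A$ and $B$ are independent given $\mathbf Q$. Hence they are in the true model. Q.E.D.

**Proof of Theorem 5.** Since $r=1$ and some law is not normal, $E=\mathbb R$, and $K$ is $\{1\}$ or $\{1,-1\}$. By Theorem 1, every $K$-invariant law with a density is a limit of $\mathcal F$-laws. The rest of the proof hides a mixture label in the latent variable, a device related to that of Shah and Peters (2020).

Let $P$ be an $\mathcal F$-law of $n$ variables. Approximate its density by nonnegative combinations of indicators of rectangles. This approximates $P$ by finite mixtures

$$\sum_sc_s\,P_{s1}\otimes\dots\otimes P_{sn}$$

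of product laws with densities. Since $\mathcal X$ is infinite, there are disjoint sets $B_s$ of positive $\pi$-measure, one for each term.

If $K=\{1\}$, choose $s$ with probability $c_s$, and draw $L$ from $\pi$ conditioned on $B_s$. Given $L\in B_s$, draw the $X_j$ independently from the $P_{sj}$. If $K=\{1,-1\}$, choose the $B_s$ inside $(0,\infty)$, make the same construction, and multiply all the variables by one random sign. Since $P$ is then symmetric, this does not increase the distance from $P$.

In both cases the result is a $K$-invariant one factor model with a density. The first claim follows from Lemma 6.

For the second claim, let the first member of $\mathbf Q$ play the role of $L$. Draw every other latent from $\pi$ conditioned on the set $B_s$ (or $-B_s$ in the symmetric case) that contains $L$. Draw each indicator from its own latent by the same rule as before. The law of the indicators is unchanged. The joint law is $K$-invariant, has a density, and factors according to $\mathit{Test}(A,B,\mathbf Q)$. So Lemma 6 applies again.

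At any fixed sample size, the rejection probability of a test is continuous in total variation. Its value at $P$ is therefore at most its supremum over the model being tested. Q.E.D.
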